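# A Short Proof for Stackelberg Max Closure with Two Followers and Limited Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Stackelberg max closure game, a leader prices some vertices of a digraph, and each follower then selects a closure of maximum value. Jungnitsch, Peis, and Schröder proved that the leader's problem is solvable in strongly polynomial time if there are two followers, the followers share only priceable projects, and each project has one copy. We give a short proof of this theorem. One max closure computation determines which follower receives which project, and each project is then priced at its marginal contribution. The only external result needed is that a max closure can be found in strongly polynomial time. As a side result, we show that the problem becomes NP-hard if the followers also share fixed-price projects that have one copy and are assigned by the leader.

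**Keywords:** project selection • Stackelberg games • max closure • marginal pricing

## 1. Introduction

A firm that selects projects has to respect their prerequisites. These are recorded in a digraph, where an arc $(u,v)$ means that $u$ cannot be selected without $v$. A set of projects is a *closure* if no arc leaves it. Unions and intersections of closures are closures.

The *max closure problem* asks for a closure of maximum total weight in a digraph with arbitrary real vertex weights. It reduces to one minimum cut computation in a network with two additional vertices (Picard [6]), so it is solvable in strongly polynomial time (e.g., Goldberg and Tarjan [4]). Our proof of the main theorem uses no other result from the literature.

### 1.1. StackMaxClosure

We use the model of Jungnitsch et al. [5]. The projects are divided into a set $R$ of *priceable* projects and a set $B$ of *fixed-price* projects with weights $w:B\to\mathbb R$. A fixed-price project is a *benefit project* if its weight is positive and a *cost project* otherwise.

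Follower $i\in\{1,2\}$ has a digraph $D_i=(V_i,A_i)$, where $V_1\cup V_2=R\cup B$. We write $R_i=V_i\cap R$ and $B_i=V_i\cap B$. As in [5], the followers share only priceable projects, that is, $B_1\cap B_2=\emptyset$. No other assumption on the digraphs is needed.

The leader chooses prices $p:R\to\mathbb R_+$. We set $w=0$ on $R$ and $p=0$ on $B$, and we write $w(S)$ and $p(S)$ for sums over a set $S$. The *value* of $S$ is
$$\operatorname{val}(S)=w(S)-p(S).$$

### 1.2. Limited Supply

Each project has one copy. Along with the prices, the leader therefore chooses an *assignment*, which is a partition $(X_1,X_2)$ of $R$ with $X_i\subseteq R_i$. A closure $C$ of $D_i$ is *feasible* for follower $i$ if $C\cap R\subseteq X_i$. Each follower selects a feasible closure $C_i$ of maximum value and breaks ties in favor of the leader. The leader maximizes the revenue $p(C_1)+p(C_2)$.

**Example 1.** Follower 1 has benefit projects $a,b,d$ of weights $4,2,3$ and a cost project $c$ of weight $-3$. Project $a$ requires $c$, project $b$ requires $c$ and $r_1$, and project $d$ requires $r_1$ and $r_2$, where $r_1,r_2$ are priceable. Follower 2 has a benefit project $e$ of weight $4$ that requires $r_2$.

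The heaviest pair of disjoint closures is $\{a,b,c,r_1\}$ and $\{e,r_2\}$, of total weight $7$. Without buying anything from the leader, the followers can secure the values $1$ and $0$. So the revenue is at most $7-1-0=6$. The leader attains this by selling $r_1$ to follower 1 for $2$ and $r_2$ to follower 2 for $4$. We show that a bound of this form is always attained.

### 1.3. Related Literature

Briest et al. [1] solve Stackelberg vertex cover in bipartite graphs with one follower and all priceable vertices on one side. They bound the revenue by the follower's gain from free access to these vertices and attain the bound by augmenting flows. Jungnitsch et al. [5] adapt this algorithm to a single max closure follower.

The two-follower theorem [5, Theorem 2] is proved in several further steps. Working with a bipartite normal form, the authors express the revenue in terms of flows and reduce instances without cost projects to bipartite independent set. They then preprocess a general instance and convert its cost projects into priceable projects. The correctness of this conversion rests on a three-part decomposition of a maximum flow. We know of no other proof of the theorem.

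Both of our tools are classical. Our prices form a marginal vector of a supermodular function, as in Shapley's work on convex games [8] and Edmonds's greedy algorithm [2]. The exchange step in Section 2.1 is their argument, written directly for closures. Scheder and Tantow [7] use the greedy algorithm for Stackelberg vertex cover on trees when all priceable vertices must be sold.

Our assignment step complements the variables of one follower. This is the standard device that turns bipartite independent set into minimum cut, and it generalizes the treatment in [5] of instances without cost projects. Shioura and Suzuki [9] use graph cuts in a related way to allocate goods to bidders with supermodular quadratic utilities.

### 1.4. Contribution

In Section 2, we give a direct proof of the two-follower theorem (Theorem 2). It consists of one induction, which yields the prices (Theorem 1), and one reduction, which yields the assignment (Lemma 1). Both theorems are due to [5], and our contribution is the proof. The simplification comes from maximizing the total weight of two disjoint closures, which differs from the optimal revenue by a constant. Benefit and cost projects are then treated alike, and no normal form, preprocessing, or flow analysis is required. We do not claim a better running time.

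Section 3 is not needed for this proof. It shows that the problem is NP-hard if the leader also assigns shared fixed-price projects (Theorem 3).

## 2. Efficient Algorithms for StackMaxClosure

For $X\subseteq R_i$, let
$$g_i(X)=\max\{w(C)\mid C\text{ is a closure of }D_i\text{ and }C\cap R\subseteq X\}.$$
To compute $g_i(X)$, delete from $D_i$ the vertices of $R_i\setminus X$ and all vertices that have a path to them. Then solve the max closure problem on what remains.

### 2.1. StackMaxClosure with a Single Follower

Fix a follower $i$ and the set $X\subseteq R_i$ assigned to this follower. The single-follower problem is the case $X=R_i$.

**Algorithm 1** (Marginal Prices)

1. Write $X=\{r_1,\dots,r_m\}$ in any order.
2. Compute $\gamma_j=g_i(\{r_1,\dots,r_j\})$ for $j=0,\dots,m$.
3. Return $p(r_j)=\gamma_j-\gamma_{j-1}$ for $j=1,\dots,m$.

These prices are nonnegative because $g_i$ is monotone, and $p(X)=\gamma_m-\gamma_0$.

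**Theorem 1** (cf. [1, 5]). *The maximum revenue from follower $i$ with assigned set $X$ is $g_i(X)-g_i(\emptyset)$. The prices of Algorithm 1 attain it.*

**Proof.** At any prices, the follower can obtain the value $\gamma_0$ without a priceable project. The selected closure $C$ therefore satisfies $p(C)\le w(C)-\gamma_0\le\gamma_m-\gamma_0$.

Now take the prices of Algorithm 1. We show by induction on $|C|$ that
$$\operatorname{val}(C)\le\gamma_0\quad\text{for every feasible closure }C. \tag{1}$$
If $C\cap R=\emptyset$, this holds by the definition of $\gamma_0$. Otherwise, let $j$ be the largest index with $r_j\in C$, and let $Z$ be a closure attaining $\gamma_{j-1}$. The priceable projects of the closure $C\cup Z$ lie in $\{r_1,\dots,r_j\}$, and $r_j\in C\setminus Z$. Hence
$$w(C\setminus Z)=w(C\cup Z)-w(Z)\le\gamma_j-\gamma_{j-1}=p(r_j)\le p(C\setminus Z).$$
Thus $\operatorname{val}(C)\le\operatorname{val}(C\cap Z)$. Since $C\cap Z$ is a smaller feasible closure, (1) follows.

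Finally, let $C^*$ be a closure attaining $\gamma_m$. By (1),
$$\gamma_0\ge\operatorname{val}(C^*)=\gamma_m-p(C^*)\ge\gamma_m-p(X)=\gamma_0 .$$
So $C^*$ is optimal for the follower and $p(C^*)=\gamma_m-\gamma_0$. Ties are broken in favor of the leader, who therefore earns this amount. □

### 2.2. StackMaxClosure with Two Followers and Limited Supply

**Theorem 2** (Jungnitsch et al. [5]). *For two followers with $B_1\cap B_2=\emptyset$ and one copy of each project, an optimal assignment and optimal prices can be computed in strongly polynomial time.*

A *disjoint pair* $(C_1,C_2)$ consists of a closure $C_1$ of $D_1$ and a closure $C_2$ of $D_2$ with $C_1\cap C_2=\emptyset$. Its weight is $w(C_1)+w(C_2)$.

**Lemma 1.** *A disjoint pair of maximum weight can be found by one max closure computation.*

**Proof.** Build a digraph $H$ on $V_1$ together with a new vertex $\bar v$ for each $v\in V_2$. Give $v\in V_1$ the weight $w(v)$, and give $\bar v$ the weight $-w(v)$. Every vertex set of $H$ can be written uniquely as
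$$S=C_1\cup\{\bar v\mid v\in V_2\setminus C_2\}\qquad\text{with }C_1\subseteq V_1,\ C_2\subseteq V_2,$$
and its weight is $w(C_1)+w(C_2)-w(V_2)$. The digraph $H$ has the following arcs.

- The arc $(u,v)$ for each $(u,v)\in A_1$. It leaves $S$ exactly when $u\in C_1$ and $v\notin C_1$.
- The arc $(\bar v,\bar u)$ for each $(u,v)\in A_2$. It leaves $S$ exactly when $u\in C_2$ and $v\notin C_2$.
- The arc $(v,\bar v)$ for each $v\in V_1\cap V_2$. It leaves $S$ exactly when $v\in C_1\cap C_2$.

So $S$ is a closure of $H$ if and only if $(C_1,C_2)$ is a disjoint pair. Their weights differ by the constant $w(V_2)$. □

**Proof of Theorem 2.** Under an assignment $(X_1,X_2)$, each price affects only one follower. By Theorem 1, the maximum revenue for this assignment is
$$g_1(X_1)+g_2(X_2)-g_1(\emptyset)-g_2(\emptyset),$$
and Algorithm 1 attains it. It remains to maximize $g_1(X_1)+g_2(X_2)$.

Use Lemma 1 to find a disjoint pair $(C_1,C_2)$ of maximum weight $W$. For any assignment, closures attaining $g_1(X_1)$ and $g_2(X_2)$ are disjoint, because the followers share only priceable projects. Hence $g_1(X_1)+g_2(X_2)\le W$. The assignment
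$$X_1=R_1\setminus C_2,\qquad X_2=R\setminus X_1$$
makes both $C_1$ and $C_2$ feasible, so it attains $W$ and is optimal.

Lemma 1 and the two runs of Algorithm 1 take $|R|+3$ max closure computations in total. Each is on a digraph with at most $|V_1|+|V_2|$ vertices, whose weights are zero or input weights up to sign. Each price is a difference of two sums of input weights. The algorithm is therefore strongly polynomial. □

## 3. Complexity Results for Shared Fixed-Price Projects

Jungnitsch et al. [5, Remark 1 and Section 4] remark that their theorem extends to shared benefit projects, and they ask about shared cost projects. They do not specify rules for these variants. We consider the rule that a shared fixed-price project also has one copy, which the leader assigns to one follower. Once an assignment is fixed, Theorem 1 applies after deleting from each $D_i$ the unavailable projects and all vertices with a path to them.

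Suppose that, in both digraphs, every shared fixed-price project has a path to a priceable project. Then the values $g_i(\emptyset)$ do not depend on the assignment. The proof of Theorem 2 carries over, with follower 2 receiving exactly those shared projects that lie in $C_2$. Under our rule, the extension fails without such a condition, unless P = NP.

**Theorem 3.** *If the leader also assigns shared fixed-price projects, each with one copy, then the two-follower problem is NP-hard. This holds when all shared projects are benefit projects, and also when all are cost projects.*

**Proof.** Satisfiability is NP-complete for formulas in which each clause has only positive or only negative literals (Garey and Johnson [3, Problem LO2]). Take such a formula with $q$ clauses. Give the positive clauses to follower 1 and the negative clauses to follower 2.

For each clause $K$, its follower gets three private projects: $u_K$ of weight $1$, $c_K$ of weight $-1$, and a priceable project $r_K$. Add the arcs $(u_K,c_K)$ and $(u_K,r_K)$. Each variable $y$ becomes a shared benefit project of weight $q+1$. If $y$ occurs in $K$, add the arc $(y,c_K)$ to the digraph containing $c_K$. Call $y$ true if it is assigned to follower 1, and false otherwise.

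With or without access to the priceable projects, a closure of maximum weight contains all variables assigned to its follower. It thus contains $c_K$ for each satisfied clause $K$ of that follower. Such a clause contributes weight $0$ if $r_K$ is available and $-1$ if it is not. An unsatisfied clause contributes $0$ in both cases. By Theorem 1, the maximum revenue for an assignment equals the number of satisfied clauses. So the leader can earn $q$ if and only if the formula is satisfiable.

For shared cost projects, change the weight of $y$ to $-1$. Give each follower a private project of weight $q+2$ that requires $y$ and takes over the outgoing arcs of $y$ in that follower's digraph. The same argument applies. □

## 4. Open Problems

Our algorithm computes the assignment first and the prices afterward. Can both be read off from a single maximum flow? It would also be useful to know which weaker conditions on shared fixed-price projects keep the two-follower problem tractable.
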